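# Exact sum rules and differential stability: the dependence on the scalarization weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_1,\dots,f_m$, $m\ge 2$, be proper lower semicontinuous convex functions on a Banach space, with nonempty common domain $A$. This paper asks for which positive weights $\lambda$ the $\varepsilon$-subdifferentials of $\sum_i\lambda_if_i$ are given by the sum rule without a closure. The answer is governed by the affine hull of $A$. If it is closed, the rule holds for all weights or for none. If it is not closed, every coanalytic subset of the open simplex is the set of valid weights for some functions whose domains all equal $A$. In separable spaces no other sets occur. The same statements hold for the Moreau–Rockafellar formula. In particular, every infinite dimensional Banach space carries two subdifferential operators such that $\partial f_1+t\,\partial f_2$, $t>0$, is maximal monotone exactly when $t$ is rational. Consequences are drawn for the optimal value functions of linearly scalarized vector optimization problems.

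**Keywords** $\varepsilon$-subdifferential · Sum rule · Linear scalarization · Differential stability · Optimal value function · Attouch–Brezis condition · Coanalytic set

**Mathematics Subject Classification (2020)** 49J53 · 90C25 · 90C29 · 90C31 · 03E15

## 1 Introduction

Formulas for the subdifferential of an optimal value function usually come from a sum rule. Without a qualification condition, the $\varepsilon$-subdifferential of a sum of lower semicontinuous convex functions is obtained from those of the summands only after a weak\* closure is taken (see [11, 16]). The closure can be removed under the condition of Attouch and Brezis [3], and Ernst and Théra [10] showed that interiority conditions are in a certain sense necessary. For given functions, the rules without closure have been characterized by dual closedness conditions in [4, 6–8].

An and Gutiérrez [1], continuing [2], studied the differential stability of convex problems that may have no solutions. They proved a limiting rule for sums of $m$ functions on a Banach space, and they treated vector problems by linear scalarization. These two parts of their work lead to a question. A scalarized objective $\sum_i\lambda_if_i$ is a sum whose weights vary. *For which weights can the limit in the sum rule be dispensed with?*

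Interiority conditions cannot decide this, because positive weights do not change the domains. Yet the weights can matter: the theory of the Bessel operator gives two quadratic forms for which the rule for $f_1+tf_2$ holds precisely when $t>3/4$ (see [9] and Example 1). We know of no earlier description of the sets of weights that can occur.

This paper gives such a description. Let $A$ be the common domain of the functions. If the affine hull of $A$ is closed, as it always is in finite dimensions, then one vector of weights decides for all the others. If the affine hull is not closed, then any coanalytic set of weights can be prescribed, with all the functions having the given domain $A$. The rule may then hold for a single weight, fail for a single weight, or hold on a set that is not Borel. In separable spaces the set of valid weights is always coanalytic, so the description is complete there. A related phenomenon in linear theory is Kaufman's representation of bounded analytic sets as point spectra [12]. Our construction does not use it.

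The paper is organized as follows. Section 2 introduces three forms of the sum rule and their dual formulations. Section 3 deals with domains whose affine hull is closed. Section 4 contains the main construction, for all other domains. In Section 5 the sets of weights are characterized in separable spaces, and consequences for monotone operators and Minkowski sums are derived. Section 6 applies the results to differential stability, and Section 7 collects the conclusions.

## 2 Preliminaries and Known Tools

Throughout, $X$ is a real Banach space with dual $X^*$, and $B(z,r)$ is the open ball with center $z$ and radius $r$. The Euclidean norm of $\mathbb R^m$ is $|\cdot|$ and its standard basis is $e_1,\dots,e_m$. The affine hull and the indicator function of a set $A$ are denoted by $\operatorname{aff}A$ and $\delta_A$. The linear part of a continuous affine function $\ell$ is $\nabla\ell$.

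The class of proper lower semicontinuous convex functions on $X$ is $\Gamma(X)$. For $h\in\Gamma(X)$ with conjugate $h^*$, $x\in\operatorname{dom}h$ and $\varepsilon\ge0$,
$$\partial_\varepsilon h(x)=\{x^*\in X^*\mid h(x)+h^*(x^*)-\langle x^*,x\rangle\le\varepsilon\},\qquad \partial h:=\partial_0h .$$
For a closed convex set $\Omega$ we put $N_\varepsilon(x,\Omega):=\partial_\varepsilon\delta_\Omega(x)$.

Fix $m\ge2$ and let
$$\Delta:=\Big\{\lambda\in\mathbb R^m_+\ \Big|\ \sum_i\lambda_i=1\Big\},\qquad \Lambda:=\{\lambda\in\Delta\mid\lambda_i>0\ \ \forall i\}.$$
For an $m$-tuple of functions $g=(g_1,\dots,g_m)$ we write $g_\lambda:=\sum_i\lambda_ig_i$. A *family* is a tuple $f\in\Gamma(X)^m$ such that $\operatorname{dom}f:=\bigcap_i\operatorname{dom}f_i$ is nonempty. For $\lambda\in\Lambda$, $x\in\operatorname{dom}f$ and $\varepsilon\ge0$, set
$$T_\varepsilon(\lambda,x):=\bigcup_{\varepsilon_i\ge0,\ \sum_i\varepsilon_i=\varepsilon}\ \sum_{i=1}^m\partial_{\varepsilon_i}(\lambda_if_i)(x)\ \subset\ \partial_\varepsilon f_\lambda(x).$$
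By [1, Theorem 1], $\partial_\varepsilon f_\lambda(x)$ is the weak\* closure of $T_\varepsilon(\lambda,x)$ when $\varepsilon>0$.

**Definition 1** Given a family $f$, the sets $W_E(f)$, $W_M(f)$ and $W_Z(f)$ consist of those $\lambda\in\Lambda$ for which, respectively, the following rule holds at every $x\in\operatorname{dom}f$:

- (E) $\partial_\varepsilon f_\lambda(x)=T_\varepsilon(\lambda,x)$ for all $\varepsilon\ge0$;
- (M) $\partial f_\lambda(x)=\sum_i\lambda_i\partial f_i(x)$;
- (Z) $\partial_\varepsilon f_\lambda(x)=\bigcap_{\eta>0}T_{\varepsilon+\eta}(\lambda,x)$ for all $\varepsilon\ge0$.

Thus (E) is the exact rule and (M) is the Moreau–Rockafellar formula. Rule (Z) expresses the absence of duality gaps, and it has the form used in [1, Corollary 2]. Clearly (E) implies both (M) and (Z).

The next lemma is known (see [8] and [4, Theorem 3.2]). Its short proof is given because it will be used again. Put
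$$R_\lambda:=\sum_i\lambda_i\operatorname{epi}f_i^*\subset\operatorname{epi}f_\lambda^*,\qquad U:=\{0\}\times(0,+\infty)\subset X^*\times\mathbb R .$$

**Lemma 1** *Let $f$ be a family and $\lambda\in\Lambda$.*

(i) *Rule* (E) *holds if and only if $\operatorname{epi}f_\lambda^*=R_\lambda$. Equivalently, every continuous affine minorant of $f_\lambda$ equals $\sum_i\lambda_i\ell_i$ for some continuous affine functions $\ell_i\le f_i$.*

(ii) *Rule* (Z) *holds if and only if $\operatorname{epi}f_\lambda^*+U\subset R_\lambda$. Equivalently, $\operatorname{epi}f_\lambda^*+U=\sum_i\lambda_i(\operatorname{epi}f_i^*+U)$.*

*Proof* Fix $x\in\operatorname{dom}f$. We have $x^*\in T_\varepsilon(\lambda,x)$ if and only if $x^*=\sum_i\lambda_ix_i^*$ with $\sum_i\lambda_i\big(f_i(x)+f_i^*(x_i^*)-\langle x_i^*,x\rangle\big)\le\varepsilon$. Hence, for $w:=(x^*,\langle x^*,x\rangle-f_\lambda(x)+\varepsilon)$,
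$$x^*\in T_\varepsilon(\lambda,x)\iff w\in R_\lambda,\qquad x^*\in\partial_\varepsilon f_\lambda(x)\iff w\in\operatorname{epi}f_\lambda^* .\tag{1}$$
By the Fenchel–Young inequality, every point of $\operatorname{epi}f_\lambda^*$ has the form $w$ with $\varepsilon\ge0$. This gives the first equivalence in each part. For the second ones, identify $(x^*,r)$ with the affine function $x^*-r$, and use $U+U=U$ and $R_\lambda+U\subset R_\lambda$. □

These conditions do not change when $\lambda$ is multiplied by a positive number, so the normalization of the weights is harmless. Also, (E) holds if and only if $R_\lambda$ is weak\* closed (see [4, Proposition 3.11]).

**Theorem 1** (Attouch and Brezis [3]) *Let $g,h\in\Gamma(X)$. If $\mathbb R_+(\operatorname{dom}g-\operatorname{dom}h)$ is a closed linear subspace, then $\operatorname{epi}(g+h)^*=\operatorname{epi}g^*+\operatorname{epi}h^*$.*

A subset of $\Lambda$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. It is *coanalytic* if its complement in $\Lambda$ is analytic. Every Borel set is coanalytic, and some coanalytic sets are not Borel. Countable unions of analytic sets are analytic, and so is the projection onto $\Lambda$ of any Borel subset of the product of $\Lambda$ with a standard Borel space (see [13, Section 14]).

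## 3 Domains with Closed Affine Hull

The result of this section rests on an algebraic property of Minkowski sums.

**Lemma 2** *Let $C_i\subset D_i$, $i=1,\dots,m$, be convex, possibly empty, subsets of a real vector space. If $\sum_i\alpha_iC_i=\sum_i\alpha_iD_i$ for some $\alpha\in(0,+\infty)^m$, then $\sum_i\beta_iC_i=\sum_i\beta_iD_i$ for every $\beta\in(0,+\infty)^m$.*

*Proof* If some $D_i$ is empty, all these sums are empty. Otherwise the hypothesis shows that every $C_i$ is nonempty. Rescale $\alpha$ so that $\alpha_i\le\beta_i$ for all $i$, and define
$$H(t):=tD_1+(\beta_1-t)C_1+\sum_{i\ge2}\beta_iC_i,\qquad 0\le t\le\beta_1 .$$
Let $0<u\le\min\{t,\alpha_1\}$ and $c_i:=u\alpha_i/\alpha_1\le\beta_i$. By hypothesis,
$$uD_1+\sum_{i\ge2}c_iC_i\ \subset\ \frac u{\alpha_1}\sum_i\alpha_iD_i\ =\ uC_1+\sum_{i\ge2}c_iC_i .$$
Add $(t-u)D_1+(\beta_1-t)C_1+\sum_{i\ge2}(\beta_i-c_i)C_i$ to both sides. Since the sets are convex, we obtain $H(t)\subset H(t-u)$. Finitely many such steps give $H(\beta_1)\subset H(0)$, and the opposite inclusion is trivial.

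Thus replacing $C_1$ by $D_1$ does not change $\sum_i\beta_iC_i$. The hypothesis still holds after this replacement, so $C_2,\dots,C_m$ can be replaced in turn. □

**Theorem 2** *Let $f$ be a family such that $\operatorname{aff}(\operatorname{dom}f)$ is closed. Then each of the sets $W_E(f)$, $W_M(f)$, $W_Z(f)$ is either empty or equal to $\Lambda$.*

*Proof* Put $A:=\operatorname{dom}f$ and $\bar f_i:=f_i+\delta_{\operatorname{aff}A}\in\Gamma(X)$. Then $\bar f_\lambda=f_\lambda$ for $\lambda\in\Lambda$. If two convex sets contain $A$ and lie in $\operatorname{aff}A$, their difference generates the cone $\mathbb R_+(A-A)$, which is the closed subspace parallel to $\operatorname{aff}A$. Applying Theorem 1 repeatedly, we see that $\bar f$ satisfies (E) for every $\lambda\in\Lambda$. Therefore
$$\operatorname{epi}f_\lambda^*=\sum_i\lambda_i\operatorname{epi}\bar f_i^*,\qquad \partial f_\lambda(x)=\sum_i\lambda_i\partial\bar f_i(x),\qquad\forall\lambda\in\Lambda,\ x\in A .$$
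In view of Lemma 1, the three assertions follow from Lemma 2 applied, respectively, to the inclusions
$$\operatorname{epi}f_i^*\subset\operatorname{epi}\bar f_i^*,\qquad \partial f_i(x)\subset\partial\bar f_i(x)\ \ (x\in A),\qquad \operatorname{epi}f_i^*+U\subset\operatorname{epi}\bar f_i^*+U. \qquad\square$$

**Remark 1** Restricting the functions to an affine set on which a qualification condition holds is the idea of facial reduction (see [5] and, for sum rules in $\mathbb R^n$, [15]). Lemma 2 is what allows us to return to the original functions. The hypothesis of Theorem 2 is not itself a qualification condition. For instance, on $\mathbb R$ take $f_1(x)=-\sqrt x$ with domain $\mathbb R_+$ and $f_2=\delta_{-\mathbb R_+}$. Then $W_M(f)=\emptyset$.

The following classical example shows that some hypothesis is needed.

**Example 1** On $X=L^2(0,+\infty)$, let $f_1(u)=\frac12\int u'(s)^2ds$ with domain $H_0^1$, and let $f_2(u)=\frac12\int u(s)^2s^{-2}ds$. By Hardy's inequality the common domain is $H_0^1$, which is not closed. The operator $\partial f_1+t\,\partial f_2$ is $u\mapsto-u''+ts^{-2}u$ with domain $H_0^2$. For $t>0$ it is self-adjoint exactly when $t>3/4$ (see [9]). Hence (M) holds for $f_1+tf_2$ exactly for these values of $t$.

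## 4 Domains with Nonclosed Affine Hull

Throughout this section, $A$ is the domain of some function in $\Gamma(X)$, and $\operatorname{aff}A$ is not closed. After a translation we may assume $0\in A$, so that $L:=\operatorname{span}A$ is not closed. Subtracting a continuous affine minorant from that function and adding $1+\|\cdot\|^2$, we obtain $\Phi\in\Gamma(X)$ with
$$\operatorname{dom}\Phi=A,\qquad\Phi(x)\ge1+\|x\|^2\quad\forall x\in X.\tag{2}$$

The functions $f_i$ will be built by raising $\Phi$ on a tree of nested balls. In each ball, the minimizer of the weighted sum records the weight vector, almost independently of bounded linear perturbations. The sum rule will fail exactly for those weights that can lead a minimizer along an infinite branch.

We begin with the only step that uses the fact that $L$ is not closed.

**Lemma 3** *For every $\theta>0$ there exist continuous linear maps $Q:X\to\mathbb R^m$ and $J:\mathbb R^m\to L$ such that $QJ$ is the identity, $\|J\|\le\theta$, and $|Qx|\le\theta\,\Phi(x)$ for all $x\in X$.*

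*Proof* The set $C:=\{\Phi\le\Phi(0)+1\}$ is closed, bounded and convex, and it contains $0$. By convexity and (2), $x/\Phi(x)\in C$ for all $x\in A$. In particular, $L=\operatorname{span}C$. Let $X_0$ be the closure of $L$ and put $q(u^*):=\sup_C|u^*|$ for $u^*\in X_0^*$.

Suppose that $q\ge c\|\cdot\|$ for some $c>0$. By separation, the closure of $C-C$ contains the ball of radius $c$ of $X_0$. By successive approximation, each point of this ball can be written as $\sum_{k\ge0}2^{-k}(v_k-w_k)$ with $v_k,w_k\in C$. It therefore lies in $2C-2C$. This gives $L=X_0$, a contradiction.

Hence there are $u_n^*\in X_0^*$ with $\|u_n^*\|=1$ and $q(u_n^*)\to0$. They converge to zero pointwise on $L$. Choose $v_n\in L$ with $\|v_n\|\le2$ and $\langle u_n^*,v_n\rangle=1$, and extend each $u_n^*$ to $X$ with the same norm.

The upper triangular $m\times m$ matrices with unit diagonal and entries in $[-2,2]$ form a compact set of invertible matrices. So there are $b,d>0$ such that every matrix within entrywise distance $d$ of this set has an inverse of norm at most $b$. Put $N:=2mb/\theta$, and choose $n_1<\dots<n_m$ successively so that
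$$mN\,q(u^*_{n_k})\le\theta,\qquad|\langle u^*_{n_k},v_{n_j}\rangle|\le d\quad(j<k).$$
The matrix $M:=(\langle u^*_{n_k},v_{n_j}\rangle)_{k,j}$ satisfies $\|M^{-1}\|\le b$. The maps
$$Qx:=N\big(\langle u^*_{n_k},x\rangle\big)_{k=1}^m,\qquad Jw:=N^{-1}\sum_j(M^{-1}w)_j\,v_{n_j}$$
have the required properties. □

Next we check that the exact rule holds at every finite stage of the construction.

**Lemma 4** *Let $g_1,\dots,g_m:X\to\mathbb R$ be continuous and convex, and let $h_i:=\max\{\Phi,g_i\}$. Then $W_E(h)=\Lambda$.*

*Proof* Let $\lambda\in\Lambda$ and let $\ell\le h_\lambda$ be continuous and affine. The functions $G_i(x,t):=\max\{t,g_i(x)\}$ are finite, continuous and convex on $X\times\mathbb R$, and $\ell(x)\le G_\lambda(x,t)+\delta_{\operatorname{epi}\Phi}(x,t)$. By Theorem 1, there are continuous affine functions $k_i\le G_i$ and $k_0\le\delta_{\operatorname{epi}\Phi}$ on $X\times\mathbb R$ with $\ell=k_0+\sum_i\lambda_ik_i$.

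Let $\beta_i$ be the coefficient of $t$ in $k_i$, $i\ge1$. Letting $t\to-\infty$ shows that $\beta_i\ge0$. The coefficient of $t$ in $k_0$ is $-\beta$, where $\beta:=\sum_i\lambda_i\beta_i$. Put $c_i:=\beta_i/\beta$ if $\beta>0$, and $c_i:=1$ if $\beta=0$. Then $\ell_i:=k_i+c_ik_0$ does not depend on $t$, and $\sum_i\lambda_i\ell_i=\ell$. Evaluation at $(x,\Phi(x))$, $x\in A$, gives $\ell_i\le h_i$. Lemma 1(i) completes the proof. □

**Definition 2** Let $g$ be an $m$-tuple of Lipschitz convex functions on $X$, $a$ an $m$-tuple of continuous affine functions, and $z\in A$. The triple $(g,a,z)$ is *admissible* if, for every $i$ and every $r>0$,
$$a_i\le g_i,\qquad\Phi(z)\le g_i(z)=a_i(z),\qquad\inf_{X\setminus B(z,r)}(g_i-a_i)>0 .$$

The next lemma is the inductive step. Let $D:=\{\nu\in\mathbb R^m\mid|\nu|\le2\}$, which contains $\Delta$.

**Lemma 5** *Let $(g,a,z)$ be admissible and let $r,\theta>0$. Then there exist an $m$-tuple $g'$ of Lipschitz convex functions, an injective affine map $\zeta:D\to B(z,r)$ and constants $K,r'>0$ with the following properties.*

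(i) *$g_i\le g_i'\le g_i+\theta\Phi$ on $X$, and $\max\{\Phi,g_i'\}=\max\{\Phi,g_i\}$ outside $B(z,r)$.*

(ii) *For every $\nu\in D$ there is a tuple $a^\nu$ such that $(g',a^\nu,\zeta(\nu))$ is admissible and*
$$\|\nabla a^\nu_\lambda-\nabla a_\lambda\|\le K|\nu-\lambda|\qquad\forall\lambda\in\Delta .$$

(iii) *If $\lambda\in\Delta$, $\nu\in D$, $|\nu-\lambda|\ge\theta$, and $\ell$ is continuous and affine with $\|\nabla\ell\|\le1/\theta$, then*
$$(g'_\lambda-\ell)(x)>(g'_\lambda-\ell)(\zeta(\lambda))\qquad\forall x\in B(\zeta(\nu),r').$$

*Proof* Choose $\gamma>0$ such that $g_i-a_i\ge\gamma$ outside $B(z,r)$ for all $i$. By (2) and the Lipschitz property, there is $c>0$ with $g_i\le\Phi/2+c$ for all $i$. Put $\tau:=\min\{\theta,\,1/4,\,\gamma/(4c)\}$, and choose $\theta'>0$ such that
$$12\,\theta'\,(2+\Phi(z))\le\tau,\qquad4\theta'\Big(\max_i\|\nabla a_i\|+1/\theta\Big)\le\theta.\tag{3}$$
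Let $Q,J$ be given by Lemma 3 for $\theta'$, and put $P:=I-JQ$. Note that $PJ=0$.

Take finitely many points of $A$, one of them $0$, whose linear span contains $J(\mathbb R^m)$. Let $\Pi$ be their convex hull and $b$ their barycenter. Then $\Phi$ is bounded on $\Pi$, and $b+\rho_0J(D)\subset\Pi$ for some $\rho_0>0$. For $t\in(0,1)$ put
$$\rho:=t\rho_0,\qquad z':=(1-t)z+tb,\qquad\zeta(\nu):=z'+\rho J\nu\in(1-t)z+t\Pi .$$
Let $\psi(w):=|w|^2/2$ for $|w|\le3$ and $\psi(w):=3|w|-9/2$ otherwise. This is a convex function with $0\le\psi(w)\le3|w|$. For $\kappa>0$ define the Lipschitz convex functions
$$p_i(x):=a_i(x)+\frac\tau3+\kappa\|P(x-z')\|+\rho\,\psi\Big(\frac{Q(x-z')}\rho\Big)-\langle e_i,Q(x-z')\rangle .$$
Whatever the value of $\kappa$,
$$p_i(\zeta(\nu))=a_i(\zeta(\nu))+\tau/3+\rho\big(|\nu|^2/2-\nu_i\big),\qquad\nu\in D.\tag{4}$$

As $t\to0$ we have, uniformly in $\nu\in D$, that $\zeta(\nu)\to z$, $p_i(\zeta(\nu))\to g_i(z)+\tau/3$ and, by convexity, $\limsup\Phi(\zeta(\nu))\le\Phi(z)\le g_i(z)$. Fix $t$ so small that, for all $i$ and all $\nu\in D$,
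$$\zeta(\nu)\in B(z,r),\qquad\Phi(z')\le\Phi(z)+1,\qquad p_i(\zeta(\nu))>\max\{\Phi,g_i\}(\zeta(\nu)).\tag{5}$$
Then use (2) to fix $\kappa>0$ with $\kappa\|P(\cdot-z')\|\le\tau\Phi/3$. Finally, set $g_i':=\max\{g_i,p_i\}$. By (5), $g_i'=p_i$ on $\zeta(D)$.

(i) By (3) and (5), the last two terms of $p_i(x)$ add up to at most
$$4|Q(x-z')|\le4\theta'\big(\Phi(x)+\Phi(z')\big)\le4\theta'(2+\Phi(z))\,\Phi(x)\le\tau\Phi(x)/3 .$$
Hence $p_i\le a_i+\tau\Phi$, which proves the first assertion. Let $x\notin B(z,r)$. If $\Phi(x)\le4c$, then $p_i(x)\le g_i(x)-\gamma+4c\tau\le g_i(x)$. If $\Phi(x)>4c$, then $p_i(x)\le\frac34\Phi(x)+c\le\Phi(x)$. This proves the second assertion.

(ii) Fix $\nu\in D$ and define
$$a_i^\nu(x):=p_i(\zeta(\nu))+\langle\nabla a_i+Q^*(\nu-e_i),\,x-\zeta(\nu)\rangle .$$
Then $\nabla a_\lambda^\nu-\nabla a_\lambda=Q^*(\nu-\lambda)$, so we can take $K:=\|Q\|$. For $v\in X$,
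$$(p_i-a_i^\nu)(\zeta(\nu)+v)=\kappa\|Pv\|+\rho\,\chi(Qv/\rho),\qquad\text{where }\ \chi(w):=\psi(\nu+w)-\psi(\nu)-\langle\nu,w\rangle .$$
The function $\chi$ is convex and equals $|w|^2/2$ for $|w|\le1$. So the displayed expression is nonnegative. If it tends to zero along a sequence, then $Pv\to0$ and $Qv\to0$, and hence $v=Pv+JQv\to0$. Since $g_i'\ge p_i$, this and (5) show that the triple is admissible.

(iii) By (4) and (3),
$$\begin{aligned}(g'_\lambda-\ell)(\zeta(\nu))-(g'_\lambda-\ell)(\zeta(\lambda))&=\tfrac\rho2|\nu-\lambda|^2+\rho\langle\nabla a_\lambda-\nabla\ell,\,J(\nu-\lambda)\rangle\\&\ge\rho|\nu-\lambda|\Big(\frac{|\nu-\lambda|}2-\frac\theta4\Big)\ge\frac{\rho\theta^2}4 .\end{aligned}$$
The functions $g'_\lambda-\ell$ under consideration have a common Lipschitz constant. Therefore any sufficiently small $r'>0$ works. □

We can now prove the main result.

**Theorem 3** *Let $A$ be the domain of a function in $\Gamma(X)$, and assume that $\operatorname{aff}A$ is not closed. For every coanalytic set $W\subset\Lambda$ there exist $f_1,\dots,f_m\in\Gamma(X)$ such that $\operatorname{dom}f_i=A$ for all $i$ and*
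$$W_E(f)=W_M(f)=W .$$

*Proof* If $W=\Lambda$, take $f_i=\Phi$ for all $i$. Otherwise let $\pi$ be a continuous map from $\mathbb N^{\mathbb N}$ onto $S:=\Lambda\setminus W$. For a finite sequence $u$ of positive integers, let $S_u$ be the image under $\pi$ of the set of sequences that extend $u$. Put $\theta_n:=2^{-n-2}$ for $n\ge0$.

*Step 1: the tree.* We construct a countable rooted tree. Each node $s$ of level $n$ carries a label $u_s\in\mathbb N^n$, an admissible triple $(\hat g^s,a^s,z_s)$ and a radius $r_s>0$. The root has level $0$, the empty label, radius $1$, and the triple given by
$$\hat g_i=\Phi(0)+\|\cdot\|,\qquad a_i\equiv\Phi(0),\qquad z=0 .$$
We put $B_s:=X$ if $s$ is the root, and $B_s:=B(z_s,r_s)$ otherwise.

Suppose that a node $s$ of level $n$ has been defined. Apply Lemma 5 to its triple, with $r=r_s$ and $\theta=\theta_n$, and denote the resulting objects by $g^s,\zeta_s,K_s,r_s'$. Put $\eta_s:=\theta_n/(1+K_s)$. For each $k\in\mathbb N$ choose a finite set $F_k\subset S_{(u_s,k)}$ such that every point of $S_{(u_s,k)}$ is within $\eta_s$ of $F_k$.

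The node $s$ has one child $t$ for each pair $(k,\omega)$ with $k\in\mathbb N$ and $\omega\in F_k$. For this child we set
$$u_t:=(u_s,k),\qquad\omega_t:=\omega,\qquad\nu_t:=(1+\eta_s/k)\,\omega\in D .$$
Its triple is $(g^s,a^{\nu_t},\zeta_s(\nu_t))$, given by Lemma 5(ii). Note that $|\nu_t-\omega_t|\le\eta_s\le\theta_n$.

The coordinates of $\nu_t$ add up to $1+\eta_s/k$, and each $F_k$ is finite. So each $\nu_t$ is at a positive distance from the union of $\Delta$ and the points $\nu_{t'}$ of the other children of $s$. As $\zeta_s$ is affine and injective, we can choose radii $r_t\le\min\{r_s',\theta_n\}$ such that the balls $B_t$ of the children of $s$

- are pairwise disjoint,
- do not meet $\zeta_s(\Delta)$,
- have their closures contained in $B_s$.

*Step 2: the functions.* Define
$$h_i^s:=\max\{\Phi,g_i^s\},\qquad f_i:=\sup_sh_i^s .$$
Each $f_i$ is convex and lower semicontinuous. Since $\sum_n\theta_n=1/2$, Lemma 5(i) gives $\Phi\le f_i\le\Phi(0)+\|\cdot\|+\Phi$. Thus $\operatorname{dom}f_i=A$.

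If $t$ is a child of $s$, then $h_i^t\ge h_i^s$, with equality outside $B_t$. Consequently,
$$f_i(x)=\sup\{h_i^s(x)\mid x\in B_s\}.\tag{6}$$
The nodes in this supremum form a finite or infinite path starting at the root. In particular,
$$f_i(x)=h_i^s(x)\quad\text{if }x\in B_s\text{ and }x\text{ lies in the ball of no child of }s.\tag{7}$$
Together with Lemma 5(ii), this yields
$$f_i=g_i^s\quad\text{on }\zeta_s(\Delta)\subset A.\tag{8}$$

*Step 3: infinite branches identify the weight.* We claim the following.

> Let $\lambda\in\Delta$ and let $\ell$ be a continuous affine function with $\ell\le f_\lambda$ on $A$. Let $s_0,s_1,\dots$ be an infinite branch starting at the root. If for every $n$ there is $x_n\in B_{s_{n+1}}$ with $g_\lambda^{s_n}(x_n)\le\ell(x_n)$, then $\lambda\in S$.

Indeed, let $n$ be so large that $\|\nabla\ell\|\le1/\theta_n$. If $|\nu_{s_{n+1}}-\lambda|\ge\theta_n$, then (8) and Lemma 5(iii) give
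$$0\le(f_\lambda-\ell)(\zeta_{s_n}(\lambda))=(g^{s_n}_\lambda-\ell)(\zeta_{s_n}(\lambda))<(g^{s_n}_\lambda-\ell)(x_n)\le0,$$
which is impossible. Hence $\nu_{s_n}\to\lambda$, and so $\omega_{s_n}\to\lambda$. The labels $u_{s_n}$ are the initial segments of some $\sigma\in\mathbb N^{\mathbb N}$, and $\omega_{s_n}\in S_{u_{s_n}}$. By the continuity of $\pi$, $\omega_{s_n}\to\pi(\sigma)$. Thus $\lambda=\pi(\sigma)\in S$.

*Step 4: rule* (E) *holds for $\lambda\in W$.* Let $\ell$ be a continuous affine minorant of $f_\lambda$. If $\ell\le h_\lambda^s$ for some node $s$, then Lemma 4 gives $\ell=\sum_i\lambda_i\ell_i$ with continuous affine functions $\ell_i\le h_i^s\le f_i$. This is what Lemma 1(i) requires.

Suppose instead that all the convex sets $C_s:=\{h_\lambda^s<\ell\}$ are nonempty. Let $s$ be a node with $C_s\subset B_s$; the root is such a node. On $C_s$ we have $h^s_\lambda<f_\lambda$, so by (7) the set $C_s$ is covered by the balls of the children of $s$. These balls are open and disjoint, and $C_s$ is connected. Therefore $C_s\subset B_t$ for one child $t$, and then $C_t\subset C_s\subset B_t$.

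By induction we obtain an infinite branch with $\emptyset\ne C_{s_n}\subset B_{s_{n+1}}$ for all $n$. Step 3, applied to points $x_n\in C_{s_n}$, gives $\lambda\in S$, a contradiction.

*Step 5: rule* (M) *fails for $\lambda\in S$.* Write $\lambda=\pi(\sigma)$. By the choice of the sets $F_k$, there is a branch $(s_n)$ whose labels are the initial segments of $\sigma$ and such that $|\omega_{s_{n+1}}-\lambda|\le\eta_{s_n}$ for all $n$. Put $x_n^*:=\nabla a_\lambda^{s_n}$. By Lemma 5(ii),
$$\|x_{n+1}^*-x_n^*\|\le K_{s_n}|\nu_{s_{n+1}}-\lambda|\le2K_{s_n}\eta_{s_n}\le2\theta_n .$$
So $(x_n^*)$ converges in norm to some $x^*$. The centers $z_{s_n}$ converge to a point $\bar z\in\bigcap_nB_{s_n}$.

For $k<n$, admissibility gives $a_i^{s_n}(z_{s_n})=h_i^{s_{n-1}}(z_{s_n})\ge h_i^{s_k}(z_{s_n})$. By lower semicontinuity and (6),
$$\liminf_na_i^{s_n}(z_{s_n})\ge\sup_kh_i^{s_k}(\bar z)=f_i(\bar z).$$
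Passing to the limit in the inequality $f_\lambda(x)\ge a_\lambda^{s_n}(z_{s_n})+\langle x_n^*,x-z_{s_n}\rangle$, we obtain
$$f_\lambda(x)\ge f_\lambda(\bar z)+\langle x^*,x-\bar z\rangle\qquad\forall x\in X .$$
Hence $\bar z\in A$ and $\partial f_\lambda(\bar z)\ne\emptyset$.

Suppose that $\partial f_1(\bar z)\ne\emptyset$. Then some continuous affine function $\ell\le f_1$ satisfies $\ell(\bar z)=f_1(\bar z)\ge g_1^{s_n}(\bar z)$ for all $n$. Step 3, with the weight $e_1$ and $x_n=\bar z$, gives $e_1\in S$. This is false because $S\subset\Lambda$. Thus $\sum_i\lambda_i\partial f_i(\bar z)$ is empty, and (M) fails.

Steps 4 and 5 show that $W\subset W_E(f)\subset W_M(f)\subset W$. □

**Remark 2** For functions that all have the same domain $A$, the Attouch–Brezis condition says precisely that $\operatorname{aff}A$ is closed. Theorem 3 shows, for each such domain, what is lost without it. The rule can fail, and its validity at one weight implies nothing about any other weight.

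**Remark 3** Theorem 3 does not extend to (Z) with an arbitrary prescribed domain. Suppose that all the $f_i$ have the same compact domain $A$. The functions $(\lambda_if_i)^*$ are Lipschitz for the seminorm $x^*\mapsto\sup_A|x^*|$, and so is their infimal convolution. This convex function is therefore Mackey continuous, hence weak\* lower semicontinuous. By [4, Theorem 3.2], $W_Z(f)=\Lambda$. Other domains do yield arbitrary coanalytic sets for (Z), as Corollary 1 shows.

## 5 Characterization of the Sets of Weights

In separable spaces, the class of sets in Theorem 3 cannot be enlarged.

**Theorem 4** *Assume that $X$ is separable. Then $W_E(f)$, $W_M(f)$ and $W_Z(f)$ are coanalytic for every family $f$. Consequently, if $A$ is the domain of a function in $\Gamma(X)$ and $\operatorname{aff}A$ is not closed, then the sets $W_E(f)$ with $\operatorname{dom}f=A$ are exactly the coanalytic subsets of $\Lambda$, and so are the sets $W_M(f)$.*

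*Proof* With the weak\* topology, $X^*$ is a countable union of compact metrizable sets, so it is a standard Borel space. In $\Lambda\times X^*\times\mathbb R$ consider
$$\mathcal P:=\{(\lambda,x^*,r)\mid f_\lambda^*(x^*)\le r\},\qquad\mathcal R:=\{(\lambda,x^*,r)\mid(x^*,r)\in R_\lambda\}.$$
The set $\mathcal P$ is closed, since it is defined by the inequalities $\langle x^*,x\rangle-f_\lambda(x)\le r$, $x\in\operatorname{dom}f$. The set $\mathcal R$ is $\sigma$-compact, being a continuous image of $\Lambda\times\prod_i\operatorname{epi}f_i^*$.

By Lemma 1, $\Lambda\setminus W_E(f)$ is the projection of $\mathcal P\setminus\mathcal R$. Likewise, $\Lambda\setminus W_Z(f)$ is the union over $n\in\mathbb N$ of the projections of the sets
$$\{(\lambda,x^*,r)\in\mathcal P\mid(\lambda,x^*,r+1/n)\notin\mathcal R\}.$$
By (1), $\Lambda\setminus W_M(f)$ is the projection of
$$\{(\lambda,x,x^*)\in\Lambda\times\operatorname{dom}f\times X^*\mid(\lambda,x^*,\langle x^*,x\rangle-f_\lambda(x))\in\mathcal P\setminus\mathcal R\}.$$
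This set is Borel, because the $f_i$ are lower semicontinuous and the pairing is continuous when $x^*$ is restricted to a ball. So the three complements are analytic. The last assertion now follows from Theorem 3. □

**Corollary 1** (i) *If $X$ is finite dimensional, each of $W_E(f)$, $W_M(f)$, $W_Z(f)$ is empty or equal to $\Lambda$, for every family $f$.*

(ii) *If $X$ is infinite dimensional and $W\subset\Lambda$ is coanalytic, there is a family $f$, all of whose members have the same compact domain, with $W_E(f)=W_M(f)=W$.*

(iii) *Under the assumptions of* (ii), *there are nonempty weak\* closed convex sets $C_1,\dots,C_m\subset X^*$ such that, for $\lambda\in\Lambda$, the set $\sum_i\lambda_iC_i$ is weak\* closed if and only if $\lambda\in W$. Their support functions on $X$ form a family $\sigma$ with $W_E(\sigma)=W_M(\sigma)=W_Z(\sigma)=W$.*

*Proof* Part (i) is a case of Theorem 2.

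(ii) Let $A$ be the closed convex hull of a linearly independent sequence that tends to zero. It is compact. Its affine hull is an infinite dimensional $\sigma$-compact subspace, which is not closed by Baire's theorem. Apply Theorem 3.

(iii) Identify $X$ with $X_1\times\mathbb R$, where $X_1$ is a closed hyperplane, and let $f$ be given by (ii) on $X_1$. The sets $C_i:=\operatorname{epi}f_i^*\subset X^*$ have the first property, by the observation that follows Lemma 1.

Their support functions satisfy $\sigma_i^*=\delta_{C_i}$, and $\sigma_\lambda^*$ is the indicator function of the weak\* closure of $\sum_i\lambda_iC_i$. By Lemma 1, each of (E) and (Z) holds for $\sigma$ exactly when this sum is weak\* closed. Rule (M) follows from (E). Conversely, (M) at $x=0$ says that the sum is weak\* closed. □

**Corollary 2** *Let $X$ be infinite dimensional and let $T\subset(0,+\infty)$ be coanalytic. There exist $f_1,f_2\in\Gamma(X)$ such that, for $t>0$, the operator $\partial f_1+t\,\partial f_2$ is maximal monotone if and only if $t\in T$.*

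*Proof* Apply Corollary 1(ii) with $m=2$ to the image of $T$ under the homeomorphism $t\mapsto(1,t)/(1+t)$. The operator $\partial f_1+t\,\partial f_2$ is contained in $\partial(f_1+tf_2)$, which is maximal monotone by Rockafellar's theorem [14]. So it is maximal exactly when the two coincide. □

## 6 Differential Stability of Scalarized Vector Optimization Problems

Let $X$ and $Y$ be Banach spaces, let $\varphi_1,\dots,\varphi_m\in\Gamma(X\times Y)$, and let $G:X\rightrightarrows Y$ have a closed convex graph. Assume that $F:=\operatorname{gph}G\cap\operatorname{dom}\varphi$ is nonempty. Consider the parametric vector problem
$$\operatorname{Min}\{(\varphi_1(x,y),\dots,\varphi_m(x,y))\mid y\in G(x)\}.$$
For $\lambda\in\Lambda$, its scalarization has the optimal value function
$$\mu_\lambda(x):=\inf\{\varphi_\lambda(x,y)\mid y\in G(x)\}.$$

Suppose that $\mu_\lambda(\bar x)$ is finite. For each $\eta>0$ take $y_\eta\in G(\bar x)$ with $\varphi_\lambda(\bar x,y_\eta)<\mu_\lambda(\bar x)+\eta$. Written in terms of the individual objectives, the formula of [1, Corollary 2] becomes
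$$\partial_\varepsilon\mu_\lambda(\bar x)=\Big\{x^*\ \Big|\ (x^*,0)\in\bigcap_{\eta>0}\ \bigcup_{\substack{\varepsilon_0,\dots,\varepsilon_m\ge0\\ \varepsilon_0+\dots+\varepsilon_m=\varepsilon+\eta}}\Big(\sum_{i=1}^m\partial_{\varepsilon_i}(\lambda_i\varphi_i)(\bar x,y_\eta)+N_{\varepsilon_0}((\bar x,y_\eta),\operatorname{gph}G)\Big)\Big\}.\tag{9}$$

The next result gives (9) for all positive scalarizations from a single test, without the Robinson–Rockafellar condition assumed in [1, Corollary 2].

**Theorem 5** *Assume that $\operatorname{aff}F$ is closed and that the family $(\varphi_1,\dots,\varphi_m,\delta_{\operatorname{gph}G})$ satisfies* (Z) *for one vector of positive weights. Then* (9) *holds for every $\lambda\in\Lambda$, every $\varepsilon\ge0$, and all $\bar x$ and $(y_\eta)$ as above.*

*Proof* Put $H:=\varphi_\lambda+\delta_{\operatorname{gph}G}$. The union in (9) is contained in $\partial_{\varepsilon+\eta}H(\bar x,y_\eta)$. By [1, Theorem 3], $x^*\in\partial_\varepsilon\mu_\lambda(\bar x)$ whenever $(x^*,0)\in\partial_{\varepsilon+\eta}H(\bar x,y_\eta)$ for all $\eta>0$. This proves the inclusion $\supset$.

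Conversely, let $x^*\in\partial_\varepsilon\mu_\lambda(\bar x)$ and $\eta>0$. Put $\eta':=H(\bar x,y_\eta)-\mu_\lambda(\bar x)<\eta$. The definitions give $(x^*,0)\in\partial_{\varepsilon+\eta'}H(\bar x,y_\eta)$. By Theorem 2, rule (Z) holds for the weights $(\lambda,1)$. Hence $(x^*,0)$ belongs to the union in (9). □

In general, the scalarizations of a single problem can behave independently of one another.

**Theorem 6** *Let $W\subset\Lambda$ be coanalytic.*

(i) *Let $X$ be infinite dimensional, $Y=\mathbb R$ and $G\equiv\mathbb R$. There are objectives $\varphi_i\in\Gamma(X\times\mathbb R)$ such that every scalarized problem at $\bar x=0$ has a finite value and no solution and, for each $\varepsilon\ge0$, formula* (9) *holds at $\bar x=0$ if and only if $\lambda\in W$.*

(ii) *Let $Y$ be infinite dimensional and $X=Y^m$. There are $f_1,\dots,f_m\in\Gamma(Y)$ such that the optimal value functions*
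$$\mu_{\lambda,y^*}(x_1,\dots,x_m):=\inf_{y\in Y}\Big\{\sum_i\lambda_if_i(y+x_i)-\langle y^*,y\rangle\Big\},\qquad\lambda\in\Lambda,\ y^*\in Y^*,$$
*are finite at $0$, and such that $\partial\mu_{\lambda,y^*}(0)\ne\emptyset$ for all $y^*\in Y^*$ if and only if $\lambda\in W$.*

*Proof* (i) Take $C_i$ and $\sigma_i$ from Corollary 1(iii), and put $\varphi_i(x,y):=\sigma_i(x)+e^y$. Then $\mu_\lambda=\sigma_\lambda$, and the value $\mu_\lambda(0)=0$ is not attained. The left-hand side of (9) is the weak\* closure of $\sum_i\lambda_iC_i$.

On the right-hand side, the sets of normals reduce to zero, and
$$\partial_{\varepsilon_i}(\lambda_i\varphi_i)(0,y_\eta)=\lambda_iC_i\times\partial_{\varepsilon_i}(\lambda_i\exp)(y_\eta).$$
Since $e^{y_\eta}<\eta$, the second factor contains $0$ when $\varepsilon_i=\lambda_i\eta$. So the right-hand side of (9) equals $\sum_i\lambda_iC_i$, and the assertion follows.

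(ii) Take $f$ from Corollary 1(ii) on $Y$. As the common domain is compact, $\mu_{\lambda,y^*}(0)=-f_\lambda^*(y^*)$ is finite. The vector $(\lambda_1y_1^*,\dots,\lambda_my_m^*)$ is a subgradient of $\mu_{\lambda,y^*}$ at $0$ if and only if
$$\sum_i\lambda_if_i(v_i)-\langle y^*,y\rangle\ge-f_\lambda^*(y^*)+\sum_i\lambda_i\langle y_i^*,v_i-y\rangle\qquad\forall y,v_1,\dots,v_m\in Y .$$
This means that $\sum_i\lambda_iy_i^*=y^*$ and $\sum_i\lambda_if_i^*(y_i^*)\le f_\lambda^*(y^*)$. By Lemma 1(i), such vectors exist for all $y^*$ exactly when $\lambda\in W_E(f)=W$. □

## 7 Conclusions

The way in which the exact sum rule depends on the weights is decided by the affine hull of the common domain. If this hull is closed, one positive scalarization decides for all of them. If it is not, every coanalytic set of weights occurs on that same domain, both for the exact $\varepsilon$-rule and for the Moreau–Rockafellar formula. For rule (Z), every coanalytic set occurs in every infinite dimensional Banach space, though not on every domain.

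In separable spaces all three sets of weights are coanalytic, so these results cannot be improved there. For nonseparable spaces the construction remains valid, but no upper bound on the sets of weights is claimed.
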